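# A Short Proof of the Asymptotic Normality of the Kernel Conditional Distribution Estimate for Quasi-associated Data, with Corrected Variance and Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a corrected form of the central limit theorem of Daoudi and Mechab (2019). It concerns the kernel estimate of a conditional distribution function from stationary quasi-associated Hilbertian data with exponentially decreasing covariances. The proof factorizes the characteristic function of a single sum. It needs no blocks, no variance of a dependent sum and no separate study of the denominator.

The theorem is false as printed, and we correct its variance. We keep its small-ball and undersmoothing assumptions, and we state the Hölder and moment conditions that control the bias. We also make explicit three conditions on which the original proof relies. The expected number of observations in the ball tends to infinity, the ball of radius $h$ has probability $o(1/\log(1/h))$, and, if the kernel has a jump, a thin shell at the boundary of the ball has negligible mass. None of these three can be deleted.

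**Keywords:** Conditional distribution function; small balls; asymptotic normality; characteristic function; quasi-association.

## 1. Introduction

The double kernel estimate of a conditional distribution function given a functional variable goes back to Ferraty et al. (2006). For independent data, Ferraty et al. (2007) computed the constants in the Gaussian limit of functional kernel regression.

Quasi-association was introduced by Bulinski and Suquet (2001) and studied in Hilbert spaces by Douge (2010). Under this type of dependence, Douge (2018) obtained the asymptotic normality of kernel regression, and Bouzebda et al. (2022) treated the single index model. The conditional distribution function is the subject of Theorem 4.1 of Daoudi and Mechab (2019), cited below as DM. Douge (2018) and DM cut the sample into large and small blocks. They estimate the variances of the block sums, discard the small blocks, decouple the large ones, check the Lindeberg condition, and then treat the denominator.

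Proofs without blocks are known for related problems under weak dependence; see Coulon-Prieur and Doukhan (2000) and Neumann (2013). The closest work in method is Bardet et al. (2008). Their Lemma 3 reduces the Gaussian approximation of a centred sum to the covariances that appear in (6) below, and their Proposition 4.2 treats the density estimate of a real time series. Telescoping a characteristic function in this way is older (Newman, 1980), and separating short from long lags is standard.

The contribution of this note is a proof of the corrected theorem of DM, under hypotheses (H1)–(H8) below, in which dependence enters through one elementary estimate. We first turn the event of interest into a sign condition on one sum. This classical device for ratios and monotone estimating equations (Geary, 1930; Huber, 1964) removes the denominator. We then leave the summands uncentred, so that they vanish outside a small ball, and compare their sum directly with a sum of independent copies. Every remaining computation concerns a single observation.

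Let $\mathcal H$ be a separable real Hilbert space with orthonormal basis $(e_k)$, and write $X^k=\langle X,e_k\rangle$.

**Definition 1.1.** *A sequence $(X_j,Y_j)_{j\ge1}$ in $\mathcal H\times\mathbb R$ is quasi-associated if, for every $N$, the vectors $Z_j^N=(X_j^1,\dots,X_j^N,Y_j)$ are square integrable and*
$$
\big|\mathrm{Cov}\big(f(Z_l^N,l\in I),\,g(Z_j^N,j\in J)\big)\big|\le \mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{l\in I}\sum_{j\in J}\lambda^N_{l,j}
$$
*for all disjoint finite sets $I,J$ and all bounded real Lipschitz functions $f,g$. Here Lipschitz constants refer to the $\ell^1$ norm, and $\lambda^N_{l,j}$ is the sum of the absolute covariances between the coordinates of $Z_l^N$ and those of $Z_j^N$.*

Sections 2 and 3 give the model and the hypotheses. Section 4 deduces the theorem from three lemmas, which are proved in Section 6. Section 5 justifies the corrections and is not used in the proof. Section 7 concludes.

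## 2. The model

Let $(X_j,Y_j)_{j\ge1}$ be strictly stationary and quasi-associated, each pair being distributed as $(X,Y)$. Fix $\alpha,x\in\mathcal H$ and $y\in\mathbb R$, and let $d(x,x')=|\langle x-x',\alpha\rangle|$. Put
$$
D_j=d(x,X_j),\qquad K_j=K(D_j/h_K),\qquad H_j=H\big((y-Y_j)/h_H\big),
$$
where $K$ is a kernel, $H$ is a distribution function, and the bandwidths $h_K,h_H>0$ depend on $n$. The value $\theta=F^x(y)$ of the conditional distribution function of $Y$ given $X=x$ is estimated by
$$
\widehat F^x(y)=\frac{\sum_{j=1}^nK_jH_j}{\sum_{j=1}^nK_j},\qquad\text{with } 0/0=0 .
$$

## 3. Notations and hypotheses

The letter $C$ denotes positive constants independent of $n$. We write
$$
\phi(h)=\mathbb P(D_1<h),\qquad \phi=\phi(h_K),\qquad r=\sqrt{n\phi},\qquad G(s,v)=\mathbb P(Y_1\le v\mid D_1=s),
$$
$$
\lambda_{l,j}=\sup_N\lambda_{l,j}^N,\qquad \lambda_m=\sup_j\sum_{l:\,|l-j|\ge m}\lambda_{l,j}.
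$$

**(H1)** $\phi(h)>0$ for $h>0$, and $\phi(sh)/\phi(h)\to\beta(s)$ as $h\to0$, for each $s\in[0,1]$.

**(H2)** There are $b_1>0$, $b_2\in(0,2]$ and $\varepsilon>0$ such that, for $s\le\varepsilon$, we have $|G(s,y)-\theta|\le Cs^{b_1}$, and the functions $G(s,\cdot)$ are uniformly Hölder of order $b_2$ on $[y-\varepsilon,y+\varepsilon]$. For $b_2>1$, this means that their derivatives are uniformly bounded and uniformly Hölder of order $b_2-1$.

**(H3)** $H$ is the distribution function of a variable $T$ with $\mathbb E|T|^{b_2}<\infty$. If $b_2>1$, then $\mathbb ET=0$.

**(H4)** $K$ is nonnegative, Lipschitz on $[0,1]$ and zero on $(1,\infty)$. Moreover $C_1>0$, where
$$
C_p=K^p(1)-\int_0^1(K^p)'(s)\,\beta(s)\,ds,\qquad p=1,2 .
$$

**(H5)** $h_K\to0$, $h_H\to0$ and $r\,(h_K^{b_1}+h_H^{b_2})\to0$.

**(H6)** $\lambda_m\le Ce^{-am}$ for some $a>0$ and all $m\ge1$.

**(H7)** $\sup_{l\ne j}\mathbb P(D_l<h_K,\ D_j<h_K)\le C\phi^2$.

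**(H8)** (i) $n\phi\to\infty$; (ii) $\phi\log(1/h_K)\to0$; (iii) for some $A>0$,
$$
K(1)\,\mathbb P\big(1-n^{-A}\le D_1/h_K\le1\big)=o(r/n).
$$

### Comments on the hypotheses

Assumptions (H1) and (H5)–(H7) are those of DM.

Assumptions (H2) and (H3) differ from the printed ones, which never relate $b_1,b_2$ to the model. DM assume that $G(s,y)-F^x(y)$ and its second derivative in $y$ are differentiable at $s=0$, where they are understood to vanish. A Taylor expansion of the bias requires the resulting bound on the second derivative to hold uniformly near $y$. Read in this way, their assumption gives (H2) for all $b_1\le1$ and $b_2\le2$. Their bias formula (DM, Lemma 4.2) also uses $\mathbb ET=0$ and $\mathbb ET^2<\infty$, which give (H3). We require no smoothness of $H$ and no lower bound on $h_H$.

DM ask that $K$ be Lipschitz and also bounded away from zero on its support $[0,1]$. These two properties are incompatible on $[0,\infty)$. Our (H4) admits both readings, namely $K(1)=0$ and a jump at $1$.

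Assumption (H8) is not listed in DM, but their proof relies on each part.

* Part (i) is needed for their block length, which is $O(\sqrt{n\phi})$, to tend to infinity.
* Part (ii) is needed to pass from their (18) to their (20). It follows from (H1) unless $\beta\equiv1$ on $(0,1]$. Indeed, if $\beta(s)<q<1$ for some $s>0$, then $\phi(sh)\le q\phi(h)$ for small $h$, so $\phi(h)=O(h^\gamma)$ for some $\gamma>0$.
* Part (iii) is void when $K$ is Lipschitz on $[0,\infty)$, which their covariance bounds require.

If $\langle X,\alpha\rangle$ has a bounded density, then (H8) reduces to $n\phi\to\infty$ for every kernel in (H4), with $A=1$.

## 4. Main Results: Asymptotic Normality

**Theorem 4.1.** *Assume (H1)–(H8) and $0<F^x(y)<1$. Then, as $n\to\infty$,*
$$
\sqrt{\frac{n\phi(h_K)}{\sigma^2(x)}}\Big(\widehat F^x(y)-F^x(y)\Big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,1),
\qquad
\sigma^2(x)=\frac{C_2}{C_1^2}\,F^x(y)\big(1-F^x(y)\big).
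$$

The variance printed in DM has an extra factor $\int H'^2$, and has $K(1)$ in place of $K^2(1)$ in $C_2$. Section 5.1 shows that both must be changed.

**Proof of Theorem 4.1.** Fix $z\in\mathbb R$ and put
$$
V_j=K_j\Big(H_j-\theta-\frac zr\Big),\qquad S_n=\frac1r\sum_{j=1}^nV_j .
$$
Whenever $\sum_jK_j>0$,
$$
r\big(\widehat F^x(y)-\theta\big)\le z\iff S_n\le0. \tag{1}
$$
The limit law of $S_n$ comes from the following lemmas.

**Lemma 4.1.** *Assume (H7). Let $w:[0,\infty)\times\mathbb R\to[-M,M]$ be $L$-Lipschitz, with $w(s,v)=0$ for $s\ge h_K$, and let $W_j=w(D_j,Y_j)$. For all real $t$ and all integers $m\ge1$,*
$$
\Big|\mathbb E\,e^{it(W_1+\dots+W_n)}-\big(\mathbb E\,e^{itW_1}\big)^n\Big|\le Cnt^2\big(M^2m\phi^2+L^2\lambda_m\big),
$$
*where $C$ depends only on $\|\alpha\|$ and the constant in (H7).*

**Lemma 4.2.** *Under the hypotheses of Theorem 4.1, $\tau^2:=C_2\theta(1-\theta)$ is positive, and*
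$$
\frac nr\,\mathbb EV_1\to-zC_1,\qquad \frac n{r^2}\,\mathbb EV_1^2\to\tau^2 .
$$

**Lemma 4.3.** *Under the hypotheses of Theorem 4.1, for a large enough constant $A$, there are functions $w=w_n$ as in Lemma 4.1 with*
$$
M\le C,\qquad L\le Cn^A/h_K,\qquad \mathbb E|V_1-W_1|=o(r/n).
$$

Fix $t$. Since $|V_1|/r\le C/r\to0$, Taylor's formula and Lemma 4.2 give
$$
\mathbb E\,e^{itV_1/r}=1+\frac{-itzC_1-t^2\tau^2/2+o(1)}n. \tag{2}
$$
Replacing each $V_j$ by the $W_j$ of Lemma 4.3 changes both $\mathbb Ee^{itS_n}$ and $(\mathbb Ee^{itV_1/r})^n$ by at most $n|t|\,\mathbb E|V_1-W_1|/r=o(1)$. Apply Lemma 4.1 at $t/r$, and use (H6) and $1/\phi\le n$ for large $n$:
$$
\Big|\mathbb Ee^{itS_n}-\big(\mathbb Ee^{itV_1/r}\big)^n\Big|\le Ct^2\big(m\phi+n^{2A+1}h_K^{-2}e^{-am}\big)+o(1). \tag{3}
$$
Take $m=\lceil a^{-1}(2A+2)\log(n/h_K)\rceil$. The second term in the parentheses is then $O(1/n)$. By (H5), $n\le h_K^{-2b_1}/\phi$ for large $n$, so (H8)(ii) gives
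$$
m\phi\le C\phi\log(1/h_K)+C\phi\log(1/\phi)\to0 .
$$
By (2), (3) and Lévy's continuity theorem, $S_n$ converges in law to $\mathcal N(-zC_1,\tau^2)$.

This limit has no atom, so $\mathbb P(\sum_jK_j=0)\le\mathbb P(S_n=0)\to0$. Hence, by (1),
$$
\mathbb P\Big(r\big(\widehat F^x(y)-\theta\big)\le z\Big)=\mathbb P(S_n\le0)+o(1)\longrightarrow\mathbb P\big(\mathcal N(0,\tau^2/C_1^2)\le z\big).
$$
Since $\tau^2/C_1^2=\sigma^2(x)$, the theorem follows. ∎

## 5. Examples: why the statement must be corrected

### 5.1 The variance and condition (H8)(i)

For $c>0$, replacing $(H,h_H)$ by $(H(c\,\cdot),ch_H)$ preserves the estimate and the hypotheses, but multiplies $\int H'^2$ by $c$. This factor therefore cannot occur in the variance. Replacing $K$ by $cK$ also preserves the estimate, but changes the printed value of $C_2/C_1^2$ when $K(1)>0$.

Since $|r(\widehat F^x(y)-\theta)|\le r$, a nondegenerate Gaussian limit forces (H8)(i).

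In the remaining examples, $\mathcal H=\mathbb R$, $\alpha=1$, $x=y=0$, $\theta=1/2$ and $K(s)=2-s$ on $[0,1]$. Unless stated otherwise, $H$ is standard normal, $h_H=1/n$ and $b_1=b_2=1$.

### 5.2 Uniformity in (H2) and centring in (H3)

Take independent observations, $X$ uniform on $[0,1]$ and $h_K=n^{-1/2}$, so that $r=n^{1/4}$. Let $U$ be standard normal and independent of $X$.

First let $Y=XU$ and $h_H=n^{-1/3}$, and take $F^0$ standard normal. The printed (H2) holds at the single point $y=0$, where both of its functions vanish identically. Given the $X_j$, and provided $\sum K_j>0$, the estimate has mean $1/2$ and variance at most $2(h_K/h_H)^2/\sum K_j$. So $r(\widehat F^x(y)-1/2)\to0$ in probability.

Next let $Y=U$, $T\sim\mathcal N(1,1)$, $b_2=2$ and $h_H=n^{-1/6}$. The printed (H3) and (H5) hold. Here $r(\widehat F^x(y)-\mathbb EH_1)$ is bounded in probability, while $r|\mathbb EH_1-1/2|$ is of order $rh_H\to\infty$.

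### 5.3 Condition (H8)(ii)

Nondecreasing functions of independent variables are associated (Esary et al., 1967). For a square integrable associated vector $U$ and Lipschitz functions $f,g$,
$$
|\mathrm{Cov}(f(U),g(U))|\le\sum_{p,q}L_p(f)L_q(g)\,\mathrm{Cov}(U_p,U_q), \tag{4}
$$
where $L_p$ is the Lipschitz constant in the $p$-th variable (Bulinski and Shabanovich, 1998).

Let $X_j\equiv0$, $h_K=1/n$ and $Y_j=(g_j+g_{j+1})/\sqrt2$, with independent standard normal $g_j$. By (4) the sequence is quasi-associated. All the hypotheses hold except (H8)(ii), and $\sigma^2(x)=1/4$.

The estimate differs from $n^{-1}\sum\mathbf 1_{\{Y_j\le0\}}$ by $O(1/n)$ in $L^1$, and $\mathbb P(Y_1\le0,Y_2\le0)=1/3$. The central limit theorem for bounded stationary 1-dependent sequences (Hoeffding and Robbins, 1948) gives the limit variance $\frac14+2(\frac13-\frac14)=\frac5{12}$ instead.

### 5.4 Condition (H8)(iii)

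For $k\ge0$, put $t_k=e^{-\sqrt k}$ and $p_k=t_k-t_{k+1}$. The $p_k$ decrease and sum to $1$. Let $k(n)=\lceil(\log n)^2/4\rceil$ and $h_K=t_{k(n)}$. Then $h_K\sim n^{-1/2}$ and $p_{k(n)}\sim n^{-1/2}/\log n$.

Let $\xi_j^k$ be the sign of $g^k_{j+1}+\dots+g^k_{j+m_k}$, where all the $g_j^k$ are independent standard normal. Choose the positive integers $m_k$ increasing so fast that every event
$$
E_n=\big\{\xi_1^{k(n)}=\dots=\xi_n^{k(n)}=1\big\}
$$
has probability at least $1/3$. This is possible because each $k$ equals $k(n)$ for only finitely many $n$.

Independently of these variables and of each other, take labels $N_j$ with law $(p_k)$, standard normal $Y_j$ and fair signs $\eta_j$. Put $\gamma_k=p_ke^{-m_k}$, and on $\{N_j=k\}$ define
$$
X_j=t_k+\gamma_k\big(\xi_j^k\,\mathbf 1_{\{Y_j>0\}}+\eta_j\,\mathbf 1_{\{Y_j\le0\}}\big).
$$
Then $X_j$ is independent of $Y_j$. For $t_{k+1}<h\le t_k$ we have $\{N_j\ge k+2\}\subset\{X_j<h\}\subset\{N_j\ge k\}$. Hence $\phi(h)\sim h$, and (H1)–(H5), (H7) and (H8)(i)–(ii) hold.

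Given $\xi$, the observations are independent. The covariance in Definition 1.1 therefore equals $\mathrm{Cov}(\mathbb E[f|\xi],\mathbb E[g|\xi])$. With $c_k=p_k\gamma_k/2$, the function $\mathbb E[f|\xi]$ depends only on the $\xi_l^k$ with $l\in I$, and is $c_k\mathrm{Lip}(f)$-Lipschitz in $\xi_l^k$. For $l\ne j$,
$$
\lambda_{l,j}=\mathrm{Cov}(X_l,X_j)=\sum_kc_k^2\,\mathrm{Cov}(\xi_l^k,\xi_j^k)\le e^{-2|l-j|},
$$
since the terms with $m_k\le|l-j|$ vanish. This proves (H6). Applying (4) to finitely many levels $k$ and passing to the limit proves quasi-association.

Now condition on $\xi$, on the event $E_n$, and let $k=k(n)$. An observation of level $k$ is in the ball exactly when $Y_j\le0$ and $\eta_j=-1$. This level contributes at least $(1/8+o(1))p_k$ to the mean of $K_j(H_j-1/2)$. By the symmetry of $Y_j$, the higher levels contribute $O(\sum_{l>k}p_l\gamma_l/h_K)=o(p_k)$.

Thus $\sum_jK_j(H_j-1/2)$ has conditional mean at least $\sqrt n/(C\log n)$ and conditional variance $O(\sqrt n)$. Also $\sum_jK_j\le2\,\#\{j\le n:N_j\ge k\}\le3\sqrt n$ with probability tending to one. So $\widehat F^x(y)-1/2\ge1/(C\log n)$ with probability at least $1/3-o(1)$. Since $r\sim n^{1/4}$, the normalized error is not even tight.

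## 6. Auxiliary results and proofs

### 6.1 Proof of Lemma 4.1

Put $u_j=e^{itW_j}$ and $P_j=u_1\cdots u_j$, with $P_j=1$ for $j\le0$. For complex variables, write $\mathrm{Cov}(U,U')=\mathbb E[UU']-\mathbb EU\,\mathbb EU'$. Since $w$ vanishes outside the ball,
$$
|u_j-1|\le M|t|\,\mathbf 1_{\{D_j<h_K\}}. \tag{5}
$$
From $\mathbb EP_j=\mathbb EP_{j-1}\,\mathbb Eu_1+\mathrm{Cov}(P_{j-1},u_j)$ and $|\mathbb Eu_1|\le1$, we get
$$
\big|\mathbb EP_n-(\mathbb Eu_1)^n\big|\le\sum_{j=1}^n\big|\mathrm{Cov}(P_{j-1},u_j)\big|. \tag{6}
$$
Split each term as
$$
\mathrm{Cov}(P_{j-1},u_j)=\mathrm{Cov}(P_{j-1}-P_{j-m},\,u_j-1)+\mathrm{Cov}(P_{j-m},u_j).
$$

We have $|P_{j-1}-P_{j-m}|\le\sum_l|u_l-1|$, the sum being over the indices $l\ge1$ with $j-m<l<j$. By (5) and (H7), the first covariance has modulus at most
$$
M^2t^2\sum_l\big(\mathbb P(D_l<h_K,D_j<h_K)+\phi^2\big)\le CM^2t^2m\phi^2 .
$$

In the second covariance, replace every $X_l$ by its projection on the span of $e_1,\dots,e_N$. The real and imaginary parts of $P_{j-m}$ and $u_j$ become bounded functions of $(Z_l^N)_{l\le j-m}$ and $Z_j^N$ respectively, with Lipschitz constants at most $|t|L\max(1,\|\alpha\|)$. Definition 1.1 bounds the covariance by $Ct^2L^2\lambda_m$. By dominated convergence, this bound persists as $N\to\infty$. Summing over $j$ proves the lemma. ∎

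### 6.2 Proof of Lemma 4.2

Let $p\in\{1,2\}$. The moments of $K_1$ are computed as in Ferraty et al. (2007). For $u\ge0$,
$$
K^p(u)=K^p(1)\mathbf 1_{\{u\le1\}}-\int_0^1(K^p)'(s)\mathbf 1_{\{u<s\}}\,ds .
$$
Put $u=D_1/h_K$ and take expectations. By (H8), $K(1)\mathbb P(D_1=h_K)=o(\phi/r)=o(\phi)$. So (H1) and dominated convergence give
$$
\mathbb EK_1^p/\phi\to C_p. \tag{7}
$$
The Cauchy–Schwarz inequality on $\{D_1<h_K\}$ then gives $C_2\ge C_1^2>0$.

Since $H^p$ is a distribution function, Fubini's theorem gives
$$
\mathbb E[H_1^p\mid D_1=s]=\int G(s,y-h_Hv)\,dH^p(v). \tag{8}
$$
Let $c(s)$ be the derivative of $G(s,\cdot)$ at $y$ if $b_2>1$, and let $c(s)=0$ otherwise. By (H2),
$$
|G(s,y+u)-\theta-c(s)u|\le C\big(s^{b_1}+|u|^{b_2}\big)
$$
for $s\le\varepsilon$ and $|u|\le\varepsilon$. This extends to all real $u$ because $G$ and $c$ are bounded.

For $p=1$, (H3) and (H5) show that (8) equals $\theta+O(h_K^{b_1}+h_H^{b_2})=\theta+o(1/r)$. For $p=2$, it equals $\theta+o(1)$ by dominated convergence. Both estimates are uniform in $s\le h_K$. Conditioning on $D_1$, we obtain
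$$
\mathbb EV_1=\frac{-z+o(1)}r\,\mathbb EK_1,\qquad \mathbb EV_1^2=\big(\theta(1-\theta)+o(1)\big)\,\mathbb EK_1^2 .
$$
The lemma follows from (7) and $r^2=n\phi$. ∎

### 6.3 Proof of Lemma 4.3

Condition (H8)(iii) remains true when $A$ increases, so take $A\ge\max(1,1/b_2)$. Put $\delta=n^{-A}$ and $\rho(u)=\min(1,\max(0,u))$. With $T$ as in (H3), define
$$
\widetilde K(u)=K(u)\,\rho\Big(\frac{1-u}\delta\Big),\qquad
\widetilde H(v)=\mathbb E\,\rho\Big(\frac{y-h_HT-v}\delta\Big),
$$
$$
w(s,v)=\widetilde K(s/h_K)\Big(\widetilde H(v)-\theta-\frac zr\Big).
$$
Both $\widetilde K$ and $\widetilde H$ are uniformly bounded and $(C/\delta)$-Lipschitz, and $\widetilde K=0$ on $[1,\infty)$. Thus $w$ has the required support, bound and Lipschitz constant.

We have $|K-\widetilde K|\le(K(1)+C\delta)\mathbf 1_{[1-\delta,1]}$. For $s\le h_K$ and large $n$, we also have
$$
\mathbb E\big[\,|H_1-\widetilde H(Y_1)|\ \big|\ D_1=s\big]\le\mathbb E\big[G(s,y-h_HT)-G(s,y-h_HT-\delta)\big]\le C\big(\delta^{\min(1,b_2)}+h_H^{b_2}\big).
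$$
The last step uses (H2) on $\{|h_HT|\le\varepsilon/2\}$ and Markov's inequality on the complement. Since $\delta\le\delta^{\min(1,b_2)}\le1/n$, it follows that
$$
\mathbb E|V_1-W_1|\le C\Big(K(1)\,\mathbb P(1-\delta\le D_1/h_K\le1)+\frac1n+\phi\,h_H^{b_2}\Big).
$$
The three terms are $o(r/n)=o(\phi/r)$ by (H8)(iii), (H8)(i) and (H5) respectively. ∎

## 7. Conclusion

Under (H1)–(H8), the kernel estimate of the conditional distribution function has the same Gaussian limit as for independent observations. Dependence is handled entirely by Lemma 4.1: nearby observations rarely fall in the ball together, and quasi-association decouples distant ones. The rest of the proof consists of two moments and a Lipschitz approximation of one summand.
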